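# Know the Noise Floor: The Exact Spurious Gain of Feature Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feature selector that is run on pure noise still reports a gain. General theory determines this spurious gain only up to a constant factor, and exact values are known only for special families. We determine it to first order, at the logarithmic scale, for every scale-invariant selector of finite pseudo-dimension. On any design of $n$ points, the largest normalized correlation with Gaussian noise equals an explicit capacity, up to an error $o(\sqrt{\log n})$. Within the same error, Talagrand's sub-Gaussian comparison theorem holds for these selectors with constant one. We then prove a limit law for all subanalytic selectors, which include symbolic expressions, tree ensembles and ReLU networks of fixed size. If standardized features are bounded by $M$, the reported gain is $(2\kappa+o_P(1))\log(M^2)/n$. The constant $\kappa$ depends only on the selector and the input distribution, and $M$ may grow at any rate up to almost $\sqrt n$. This constant can be irrational. If the bound on the features is removed, the limit can be random.

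## 1. Introduction

Greedy feature engineering keeps the candidate with the largest normalized correlation with the current residual. Such a score is informative only when compared with what the same search would report on noise. Leng, Ghosh and Motani [16] base their case for linear selectors on this *optimism gap*. For a scale-invariant class whose standardized members are bounded by $M$, they bound the gap by a Rademacher term plus a term of order $M^2/\sqrt n$. They note that the first term vanishes for one fixed feature.

A symbolic search, however, ranges over a continuum of strongly correlated features. Its score on noise is the maximum of a random field, and even simple formulas generate difficult fields. Thresholds give scan statistics, sums of windows give generalized random energy models, and $(|x-\theta|+r)^{-1/2}$ gives a logarithmically correlated field. Sharp results exist for such families one at a time. The general tool, the majorizing measure theorem [20], loses a constant factor, so it cannot locate the threshold at which a gain becomes significant.

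We remove this loss through three results:

1. **An Exact Formula:** For classes of bounded pseudo-dimension, the Gaussian maximum is asymptotically a capacity, defined by the overlap of two independent copies of a random vector.
2. **A Worst Noise:** For the same classes, no sub-Gaussian noise, dependent or not, produces a larger expected maximum to first order.
3. **A Limit Law:** Every subanalytic selector has an optimism constant $\kappa$, which is the same for all sub-exponential noise distributions.

The results concern one selection step with exact maximization. We characterize $\kappa$ variationally, and do not obtain a closed form or a convergence rate.

**Related Work.** Appendix A discusses earlier results and the ideas we borrow.

## 2. Exact Theory of Spurious Gain

### 2.1. The Noise Floor on an Arbitrary Design

**Definition 1 (Selector and Gain)** *A selector is a class $\mathcal H$ of real functions that is closed under multiplication by real scalars. For $\mathcal G\subset\mathcal H$ and data $(x_i,y_i)_{i\le n}$, put*
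$$\Lambda_n(\mathcal G)=\sup_{h\in\mathcal G}\frac{\big(\sum_i h(x_i)y_i\big)^2}{\sum_i h(x_i)^2},\qquad 0/0=0 .$$

Thus $\Lambda_n/n$ is the best reduction in training mean squared error. This covers Orthogonal Least Squares with fixed base features. If $\mathcal H$ consists of the linear combinations of the base features and one candidate, then $\Lambda_n(\mathcal H)/n$ is the gain of the base features plus the best residual gain.

Let $\nu$ be a finite measure, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Let $Z$ be white noise, the centered Gaussian process with $\mathbb E Z(b)Z(b')=\langle b,b'\rangle$. As usual, an expected supremum means the supremum of the expected maxima over finite subsets. The pseudo-dimension of a class is the VC dimension of its subgraphs.

**Definition 2 (Width, Energy and Capacity)** *A $(V,L)$-class is a nonempty class $T$ of functions in the unit ball of $L^2(\nu)$ that has pseudo-dimension at most $V$ and an envelope $F\ge\sup_{t\in T}|t|$ with $\|F\|^2\le e^L$. Its width is $W(T)=\mathbb E\sup_{t\in T}Z(t)$. For a bounded random vector $a\in L^2(\nu)$ with independent copy $a'$, define*
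$$\mathcal E(a)=\log\mathbb E\,e^{\langle a,a'\rangle/2},\qquad \operatorname{Cap}(T)=\sup_a\Big\{\mathbb E\sup_{t\in T}\langle t,a\rangle-2\sqrt{\mathcal E(a)}\Big\}.$$

Jensen's inequality gives $\mathcal E(a)\ge0$.

**Theorem 3 (Constant-One Comparison and the Capacity Formula)** *For each $V$ there is a function $\varepsilon_V(L)$, tending to $0$ as $L\to\infty$, such that every $(V,L)$-class $T$ satisfies the following.*

*(a) If $Y$ is a random linear functional with $\mathbb Ee^{Y(b)}\le e^{\|b\|^2/2}$ for all $b$, then*
$$\mathbb E\sup_{t\in T}Y(t)\le W(T)+\varepsilon_V(L)\sqrt L. \tag{1}$$

*(b) The width equals the capacity:*
$$|W(T)-\operatorname{Cap}(T)|\le\varepsilon_V(L)\sqrt L. \tag{2}$$

**Remark 4 (Gaussian Noise Is the Worst Case)** *Let $\mathcal H$ have finite pseudo-dimension, fix any $n$ inputs, and let $T\subset\mathbb R^n$ consist of the normalized vectors $(h(x_i))_{i\le n}$. With counting measure and $F=1$, we may take $L=\log n$. For standard Gaussian labels, (2) and Gaussian concentration give*
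$$\sqrt{\Lambda_n(\mathcal H)}=\operatorname{Cap}(T)+o_P(\sqrt{\log n}),$$
*uniformly over designs. Now let $y=f+\xi$, with any signal $f$ and any noise $\xi$ as in (a). By (1), the optimism gap $\sup_t\langle t,y\rangle-\sup_t\langle t,f\rangle$ has expectation at most $W(T)+o(\sqrt{\log n})$. Pure Gaussian noise attains this bound. Independent labels in $[-1,1]$ are covered, by Hoeffding's lemma.*

**Remark 5 (Why Dimension Matters)** *A bound on the number of candidates would not suffice. The class $T=\{\pm1\}^N/\sqrt N$ has $\log|T|\le N$. Random signs give it a maximum of $\sqrt N$, whereas $W(T)=\sqrt{2N/\pi}$.*

### 2.2. The Optimism Constant

We call a set or function *subanalytic* if it is definable in the structure $\mathbb R_{\rm an}$. This means that it can be described using arithmetic, comparisons, logical connectives, quantifiers over the reals, and analytic functions restricted to compact boxes.

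**Assumption 6 (Tame Selector)** *The selector is $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ and $(\theta,x)\mapsto h_\theta(x)$ is subanalytic. The input distribution $P$ has a bounded subanalytic density on a box in $\mathbb R^d$. For large $M$, the class*
$$\mathcal H_M=\{h\in\mathcal H:\ \mathbb E_Ph^2=1,\ \sup_x|h(x)|\le M\}$$
*is nonempty.*

The cap $M$ is the one in Assumption 2 of [16]. We require no continuity, identifiability or compactness. The assumption covers rational expressions, tree ensembles and ReLU networks of fixed size with unbounded parameters. It also covers the bounded-depth grammar of [16] on numerical inputs, provided protected division keeps denominators away from zero.

**Theorem 7 (Every Tame Selector Has an Optimism Constant)** *Under Assumption 6, with widths and capacities taken in $L^2(P)$, the limit*
$$\kappa=\lim_{M\to\infty}\frac{W(\mathcal H_M)^2}{2\log M^2}=\lim_{M\to\infty}\frac{\operatorname{Cap}(\mathcal H_M)^2}{2\log M^2} \tag{3}$$
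*exists and is finite. Let $x_i$ be i.i.d. from $P$. Independently, let $y_i$ be i.i.d. and sub-exponential, with mean $0$ and variance $1$. If $M=M_n\to\infty$ and $M^2\log^7n=o(n)$, then*
$$\frac{\Lambda_n(\mathcal H_M)}{2\log M^2}\longrightarrow\kappa\quad\text{in probability.} \tag{4}$$

**Remark 8 (The Sharp Acceptance Threshold)** *To first order, the search behaves like a choice among $M^{2\kappa}$ independent features. Suppose a feature is accepted when its gain exceeds $c\log(M^2)/n$. The probability of accepting noise tends to $0$ if $c>2\kappa$ and to $1$ if $c<2\kappa$. On noise, the optimism gap bounded in Theorem 3 of [16] equals $(2\sqrt\kappa+o_P(1))\sqrt{\log(M)/n}$.*

## 3. Methods

Appendix B states the supporting results, and Appendix C proves them.

**Proof Summary:**

1. **Local Finiteness:** Two features interact only where their magnitudes are comparable. On that region, all other features seen from a given one have boundedly many shapes, up to a small error.
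2. **Extracting a Shift:** We project the noise onto finitely many pieces of the winning feature. A union bound shows that a piece carrying much energy is rarely shared with an independent winner.
3. **Planting:** We add this shift to fresh Gaussian noise. The relative entropy of the result is $o(L)$, so ordinary Gaussian noise must already produce an equally large maximum.
4. **Encoding:** For a tame selector, sample compression approximates all relevant shifts by one family indexed by a cube.
5. **Ruling Out Oscillation:** A bounded number of thresholding rounds approximates the capacity. The outcome is definable in an o-minimal structure, so it is eventually constant in $M$.

## 4. Examples

### 4.1. An Irrational Optimism Constant

Let $P$ be uniform on $[0,2]$. Let $\mathcal H$ consist of the multiples of $r^{-1/2}1_I+r^{-1}1_{I'}$, where $I\subset[0,1)$ and $I'\subset[1,2]$ are intervals of lengths $r$ and $r^2$. This function has norm one, and the cap means $r\ge1/M$.

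Its score is $(Z_I+Z_{I'})/\sqrt2$, where $Z_I$ and $Z_{I'}$ are standardized window sums. By Fact F6 below, their maxima are asymptotically at most $\sqrt{2\log M}$ and $\sqrt{4\log M}$. Disjoint windows with $r=1/M$ attain both values. Hence
$$\kappa=(3+2\sqrt2)/4 .$$
In particular, $\kappa$ is not a parameter count.

### 4.2. Removing the Cap

Theorem 3 needs no cap. Theorem 7 does, because an uncapped selector can remain sensitive to a single input.

**Proposition 9 (A Random Noise Floor)** *Let $P$ be uniform on $[0,3]$, and let the labels be independent standard Gaussian noise. Let $\mathcal H$ consist of the multiples of*
$$\theta^{-1}1\{x<\theta\}+1\{x=b\}+\theta^{1/4}1_I(x),$$
*where $0<\theta\le1$, $b\in[1,2)$, and $I\subset[2,3]$ is an interval of length $\sqrt\theta$. Then $\Lambda_n(\mathcal H)/\log n$ converges in distribution to $(\sqrt2+\sqrt m)^2/(1+m)$, where $m=\min(E,1/2)$ and $E$ is a standard exponential variable.*

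## Appendix A. Related Work

**Bounds up to Constants.** Talagrand [20] characterizes the width of every set, and compares sub-Gaussian with Gaussian suprema, up to universal factors. Theorem 3 has factor one, at the price of a dimension hypothesis and an additive error $o(\sqrt L)$. For feature engineering and symbolic regression, [16, 19] give upper bounds.

**Unidentifiable Models.** With Gaussian labels, $\Lambda_n$ is a likelihood ratio statistic in which $\theta$ disappears under the null. Hartigan [13] showed that such statistics can diverge. Fukumizu [12] proved a $\log n$ lower bound for redundant neural networks. Chardon, Pathak and Zhivotovskiy [4] find worst-case orders for logistic regression. These results concern divergence and its order, whereas ours concern the leading constant.

**Sharp Constants for Special Fields.** Exact first-order maxima are known for geometric scans [1, 11] and hierarchical energy models [3]. The closest precursor is the nonhierarchical model of Bolthausen and Kistler [2], which is solved by first-moment constraints on subsets of a given finite list of components. Our proof extracts such components from an arbitrary class of bounded pseudo-dimension.

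**Borrowed Ideas.** Capacity criteria for the existence of an exceptional path appear in Lyons [17]. Combining a spread measure with a planted model follows the approach of [18]. Definable sample compression is due to Johnson and Laskowski [14]. Our thresholding rounds resemble the constant-round approximation scheme of [15].

## Appendix B. Extended Methodology and Theoretical Details

### B.1. Cited Results

**F1** [22, §2.6]. A class of pseudo-dimension at most $V$, where $V\ge1$, with envelope $F$ contains an $\eta\|F\|$-net of size at most $(C/\eta)^{2V}$ for $0<\eta\le1$. Pointwise monotone transformations do not increase pseudo-dimension. Boolean combinations of boundedly many sets from VC classes have bounded VC dimension.

**F2** [21]. If $\gamma$ is the standard Gaussian measure on a Euclidean space and $G$ is 1-Lipschitz, then $\int G\,d\gamma'-\int G\,d\gamma\le\sqrt{2\,\mathrm{KL}(\gamma'\|\gamma)}$ for every probability measure $\gamma'$.

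**F3** [8, 9, 10]. Call a set *definable* if it is definable in $\mathbb R_{\rm an}$ expanded by the exponential function. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Subanalytic families have finite VC dimension. In a subanalytic or definable family of subsets of $[0,1]$, length is respectively a subanalytic or definable function of the parameters. The integrals of a subanalytic family of integrable functions are definable in the parameters.

**F4** [14, 5]. For every subanalytic family $\mathcal S$ of sets, there are an integer $q$ and a subanalytic family $R(z_1,\dots,z_q)$ with the following property. For every $S\in\mathcal S$ and every finite set $A$ of at least two points, some $z_1,\dots,z_q\in A$ satisfy $R(z_1,\dots,z_q)\cap A=S\cap A$.

**F5** [6, Corollary 5.1; 7, Proposition 2.1].

(a) Suppose a class with envelope $F$ has $L^2$ covering numbers at most $(A/\eta)^v$ at radius $\eta\|F\|$, uniformly over probability measures. Suppose also that $\sup_f\mathbb Ef^2\le\sigma^2\le\mathbb EF^2$, and put $\ell=\log(e\|F\|/\sigma)$. Then its empirical process, scaled by $\sqrt n$, has expected absolute supremum at most
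$$C_{A,v}\big(\sigma\sqrt\ell+\|\max_{i\le n}F_i\|_2\,\ell/\sqrt n\big),$$
where $F_i$ is the envelope at the $i$th observation.

(b) Consider $n$ i.i.d. centered vectors in $\mathbb R^p$. Suppose each coordinate $\zeta$ satisfies $\mathbb E\zeta^2=1$, $\mathbb E|\zeta|^3\le B$, $\mathbb E\zeta^4\le B^2$ and $\mathbb Ee^{|\zeta|/B}\le2$. Then the maximum coordinate of the normalized sum is within Kolmogorov distance $C(B^2\log^7(pn)/n)^{1/6}$ of its Gaussian counterpart.

**F6** [11]. For white noise on $[0,1]$, the standardized interval sums satisfy $\sup_I\{|Z_I|-\sqrt{2\log(1/|I|)}\}<\infty$ almost surely.

### B.2. Slack, Local Finiteness and Shifts

The next notion treats sub-Gaussian noise and vectors of small energy together.

**Definition 10 (Slack)** *A random linear functional $Y$ has slack $D\ge0$ if, for every countable family $(b_j)$, all weights $p_j>0$ with $\sum_jp_j\le1$, and all $s\ge0$,*
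$$\mathbb P\Big(\exists j:\ Y(b_j)>\|b_j\|\sqrt{2(\log(1/p_j)+D+s)}\Big)\le e^{-s/2}.$$

**Lemma 11 (Two Sources of Slack)** *A functional as in Theorem 3(a) has slack $0$. The functional $\langle\cdot,a\rangle$ has slack $\mathcal E(a)$.*

**Lemma 12 (Local Finiteness)** *For every $V$ and $\eta>0$ there is an integer $J$ with the following property. Every $(V,L)$-class $T$ admits sets $S(t,u)=S(u,t)$ and partitions $\Pi_t$ of the domain into at most $J$ cells such that, for all $t,u\in T$:*

*(a) $\int_{S(t,u)^c}|tu|\,d\nu\le\eta$.*

*(b) Some union $U(t,u)$ of cells of $\Pi_t$ satisfies $\|t\,(1_{U(t,u)}-1_{S(t,u)})\|\le\eta$.*

*(c) For fixed $u$, the set of all functions $t\varphi1_{S(t,u)}$ contains an $\eta$-net of size at most $J$. Here $t$ ranges over $T$, and $\varphi$ ranges over the functions with $|\varphi|\le1$ that are constant on the cells of $\Pi_t$.*

*If $T$ is contained in a fixed subanalytic selector $\mathcal H$, all cells can be taken from one subanalytic family. That family and $J$ then depend only on $\mathcal H$ and $\eta$.*

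**Proposition 13 (Extracting a Shift)** *Fix $V$ and $\delta\in(0,1)$, and let $L$ be sufficiently large. Let $T$ be a $(V,L)$-class, and let $Y$ have slack $D\le L$. Then there is a finitely valued random pair $(t,a)$, with $t\in T$ and $\|a\|\le C_V\sqrt L$, such that*

*(i) $\mathbb E\langle t,a\rangle\ge\mathbb E\sup_TY-\delta\sqrt L$;*

*(ii) $\mathcal E(a)\le D+\delta^2L$;*

*(iii) $\mathbb E\langle t,a\rangle\le W(T)+\sqrt{2D+2\delta^2L}$.*

*Moreover $a=t\varphi$, where $|\varphi|\le B\sqrt L$ and $\varphi$ is constant on the cells of $\Pi_t$. The constant $B$ and the parameter $\eta$ of Lemma 12 depend only on $V$ and $\delta$.*

### B.3. Definable Approximation

**Lemma 14 (Encoding by a Cube)** *For every subanalytic family of functions $f:[0,1]^d\to[-1,1]$, there are a subanalytic family $g_\omega:[0,1]^d\to[-1,1]$, indexed by $\omega\in[0,1]^m$, and a constant $C$ such that*
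$$\operatorname{Leb}\{\omega:\|f-g_\omega\|_{L^2(\mathrm{Leb})}\le\eta\}\ge\eta^C$$
*for every $f$ in the family and every $\eta\in(0,1/2)$.*

**Lemma 15 (Definable Proxies for Integrals)** *For every definable family of functions $f:[0,1]^m\to[0,1]$, there is a definable function $I(f)\ge0$ of the parameters with $I(f)\le\int f$ and, for $0<r\le1$,*
$$I(f)\le r\ \Longrightarrow\ \int f\le r\log^m(e/r).$$

## Appendix C. Proofs

**Proof [Lemma 11]**

The first claim follows from the Chernoff and union bounds.

For the second, put $D=\mathcal E(a)$ and $H_j=\log(1/p_j)+D+s$. Let $A_j$ be the event that $j$ is the first violating index, and let $q_j=\mathbb P(A_j)$. If $q_j>0$, the vector $m_j=\mathbb E[a\mid A_j]$ satisfies $\langle b_j,m_j\rangle>\|b_j\|\sqrt{2H_j}$, so $\|m_j\|^2/2\ge H_j$. Jensen's inequality on each event $A_j\times A_j$ gives $\sum_jq_j^2e^{H_j}\le e^D$. By Cauchy–Schwarz,
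$$\sum_jq_j\le\Big(e^D\sum_je^{-H_j}\Big)^{1/2}\le e^{-s/2}.\qquad\blacksquare$$

**Proof [Lemma 12]**

Choose an integer $r\ge1$ with $2^{1-r}\le\eta$. Put $\ell_t=\lfloor\log_2|t|\rfloor$ and
$$S(t,u)=\{tu\ne0,\ |\ell_t-\ell_u|\le r\}.$$
Outside this set, $|tu|\le2^{-r}(t^2+u^2)$. This proves (a).

For fixed $u$ and a fixed integer $j$, the sets
$$\{u\ne0,\ \ell_v\ge\ell_u+j\}=\{u\neq0,\ |v|\ge2^{\ell_u+j}\},\qquad v\in T, \tag{S.1}$$
have VC dimension bounded in terms of $V$. So, for fixed $t$, the same holds for the sets $S(t,v)$. By F1, there are boundedly many sets $S(t,v_i)$ such that every $S(t,u)$ differs from one of them by $t^2\nu$-measure at most $\eta^2$. Let $\Pi_t$ be the partition they generate. This proves (b).

For (c), fix $u$ and let $A\in\Pi_t$. Split $S(t,u)$ according to the value of $\ell_t-\ell_u$. This expresses $A\cap S(t,u)$ as a Boolean combination of boundedly many sets (S.1), with $v\in\{t,v_1,v_2,\dots\}$ and $|j|\le2r+1$. Hence these intersections have bounded VC dimension as $t$ and $A$ vary.

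Let $\bar t$ be $t$ clipped at $\pm2^{r+1}|u|$. Then
$$t\varphi1_{S(t,u)}=\sum_{A\in\Pi_t}\varphi_A\,\bar t\,1_{A\cap S(t,u)}.$$
At every fixed accuracy, F1 gives nets of bounded size for the functions $\bar t$ in $L^2(\nu)$ and for the indicators in $L^2(u^2\nu)$. The boundedly many coefficients lie in $[-1,1]$. Combining these nets proves (c).

For subanalytic $\mathcal H$, omit the floor from $\ell_t$. The sets $S(t,u)$, the cells and their intersections then lie in fixed subanalytic families. F3 supplies the VC bounds, and the rest of the proof is unchanged. ■

**Proof [Proposition 13]**

Constants $C$ depend only on $V$. We choose $B\ge1$ large, then $\eta$ small, and finally $L$ large.

**1. Reduction to a Finite Class:** Pass to a finite subset of $T$ whose expected maximum is within $1$ of the supremum. By F1, its nets at radii $2^{-j}/L$ have logarithmic size at most $C(L+j)$. Give each link between successive nets the weight $e^{-C(L+j)}$, increasing $C$ so that the weights sum to at most $1$.

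By Definition 10, with probability at least $1-e^{-s/2}$, every chain of links contributes at most $C\sqrt{L+s}/L$. Passing to the first net therefore costs at most $1$ in expectation. So we may assume $\log|T|\le CL$. Definition 10 then also gives $\mathbb E(\max_TY)_+^2\le CL$.

Let $t$ maximize $Y$ over $T$, with a fixed rule for ties, and let $\mu$ be its law.

**2. Weights for the Pieces:** Apply Lemma 12. Call $(v,f)$ *admissible* if $v\in T$ and $f=v\varphi$, where $\varphi$ is integer-valued, constant on the cells of $\Pi_v$, and bounded by $B\sqrt L$. There are at most $|T|(2B\sqrt L+1)^J\le e^{CL}$ admissible pairs. Let $\mathcal F$ be the set of their second components, and put $\rho=\eta B\sqrt L$.

By Lemma 12(c), for each $u$ the vectors $f1_{S(v,u)}$ have a $\rho$-net $\mathcal N_u$ of at most $J$ points, each of norm at most $B\sqrt L$. Define a measure $\pi$ of mass at most $1$, and weights $p$, by
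$$\pi=\frac1J\sum_u\mu(u)\sum_{b\in\mathcal N_u}\delta_b,\qquad p(f)=\pi\{b:\|b-f\|\le2\rho\}.$$
If $(v,f)$ is admissible and $U=U(v,u)$, then $\|f1_U-f1_{S(v,u)}\|\le\rho$. So $\mathcal N_u$ has a point within $2\rho$ of $f1_U\in\mathcal F$. Consequently,
$$\mu\{u:U(v,u)=U\}\le J\,p(f1_U). \tag{S.2}$$

List the $f\in\mathcal F$ with $p(f)>0$ in decreasing order of $p$. Keep $f$ if its ball of radius $2\rho$ is disjoint from the balls already kept. The kept set $\mathcal K$ satisfies $\sum_{\mathcal K}p\le1$. Every listed $f$ has some $\hat f\in\mathcal K$ with $\|f-\hat f\|\le4\rho$ and $p(\hat f)\ge p(f)$.

**3. The Good Event:** Let $E_v=\operatorname{span}\{v1_A:A\in\Pi_v\}$. Apply Definition 10 three times with $s=\sqrt L$. With probability at least $1-3e^{-\sqrt L/2}$,
$$Y(b)\le C\sqrt L\,\|b\|\quad\text{for all }v\in T,\ b\in E_v, \tag{S.3}$$
$$Y(f-f')\le C\sqrt L\,\|f-f'\|\quad\text{for all }f,f'\in\mathcal F, \tag{S.4}$$
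$$Y(\hat f)-\tfrac12\|\hat f\|^2\le\log(1/p(\hat f))+D+\sqrt L\quad\text{for all }\hat f\in\mathcal K. \tag{S.5}$$
For (S.3), use a $\frac12$-net of size at most $5^J$ on the unit sphere of each $E_v$. For (S.5), use $\|b\|\sqrt{2H}\le\frac12\|b\|^2+H$.

Members of $\mathcal F$ have norm at most $B\sqrt L$. So (S.4) and (S.5) imply, whenever $p(f)>0$,
$$Y(f)-\tfrac12\|f\|^2\le\log(1/p(f))+D+C\eta B^2L. \tag{S.6}$$

**4. The Shift:** Off the good event, put $a=0$. On it, let $c_A=Y(t1_A)/\|t1_A\|^2$ for $A\in\Pi_t$, with $c_A=0$ if $t1_A=0$. The vector $\bar a=\sum_Ac_At1_A$ represents $Y$ on $E_t$. Thus $\langle t,\bar a\rangle=Y(t)$, and $\|\bar a\|\le C\sqrt L$ by (S.3).

If $|c_A|\le B\sqrt L$, let $\varphi_A$ be $c_A$ rounded toward zero to an integer. Otherwise let $\varphi_A=0$. Put $a=t\varphi$. Then $(t,a)$ is admissible, $\|a\|\le\|\bar a\|$, and
$$Y(t)-\langle t,a\rangle\le1+\frac{\|\bar a\|^2}{B\sqrt L}\le1+\frac{C\sqrt L}{B}.$$
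By Cauchy–Schwarz, the bad event contributes at most $o(1)$ to $\mathbb EY(t)$. Taking $B$ large proves (i).

Since $\varphi_Ac_A\ge\varphi_A^2$, every union $U$ of cells satisfies $Y(a1_U)\ge\|a1_U\|^2$. On the good event, (S.6) therefore gives
$$p(a1_U)\,e^{\|a1_U\|^2/2}\le e^{D+C\eta B^2L}.$$
Replacing $S(t,u)$ by $U(t,u)$ changes $\frac12\|a1_{S(t,u)}\|^2$ by at most $\eta B^2L$. Summing over the at most $2^J$ unions and using (S.2), we obtain
$$\sum_u\mu(u)\exp\big(\tfrac12\|a1_{S(t,u)}\|^2\big)\le e^{D+C\eta B^2L}. \tag{S.7}$$
This also holds when $a=0$, so it holds for every value of $(t,a)$.

**5. Energy:** Let $(t',a')$ be an independent copy, and write $S=S(t,t')$. Lemma 12(a) gives $|\langle a,a'1_{S^c}\rangle|\le\eta B^2L$. Hence
$$e^{\langle a,a'\rangle/2}\le e^{\eta B^2L}\cdot\tfrac12\Big(e^{\|a1_S\|^2/2}+e^{\|a'1_S\|^2/2}\Big).$$
By (S.7), $\mathcal E(a)\le D+C\eta B^2L$. Taking $\eta$ small proves (ii).

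**6. Planting:** Work in the finite-dimensional span of $T$ and all the vectors above. Let $Z$ be a standard Gaussian vector in this space, independent of $(t,a)$. Relative to the law of $Z$, the law of $a+Z$ has density
$$\psi(z)=\mathbb E'\exp\big(\langle a',z\rangle-\tfrac12\|a'\|^2\big),$$
where $\mathbb E'$ averages over $(t',a')$. Its relative entropy is $\mathbb E\log\psi(a+Z)$.

Put $b=a'1_S$ and $b^\perp=a'1_{S^c}$. Since $\langle b,a\rangle-\frac12\|b\|^2\le\frac12\|a1_S\|^2$,
$$\langle a',a+Z\rangle-\tfrac12\|a'\|^2\le\tfrac12\|a1_S\|^2+\eta B^2L+R_t+\Big(\langle b^\perp,Z\rangle-\tfrac12\|b^\perp\|^2\Big).$$
Here $R_t$ is the maximum of $\langle f1_{S(v,t)},Z\rangle$ over admissible pairs $(v,f)$. Approximating each of these vectors by a point of $\mathcal N_t$ gives
$$\mathbb E_ZR_t\le B\sqrt{2L\log J}+\rho\sqrt{CL}\le C\eta B^2L.$$

For fixed $(t,a,t',a')$, the exponential of $\langle b^\perp,Z\rangle-\frac12\|b^\perp\|^2$ has mean one. Take $R_t$ out of the logarithm, apply Jensen's inequality in $Z$ to what remains, and use (S.7). For small $\eta$, this yields
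$$\mathbb E\log\psi(a+Z)\le D+C\eta B^2L\le D+\delta^2L.$$
The function $G(z)=\max_{v\in T}\langle v,z\rangle$ is 1-Lipschitz, and $\mathbb EG(a+Z)\ge\mathbb E\langle t,a+Z\rangle=\mathbb E\langle t,a\rangle$. F2 now proves (iii). ■

**Proof [Theorem 3]**

Fix $\delta<1/6$, let $L$ be large, and let $Y$ have any slack $D$. A $(V,L)$-class is also a $(V,L+D)$-class. So Proposition 13(i) and (iii) give
$$\mathbb E\sup_TY\le W(T)+\sqrt{2D}+3\delta\sqrt{L+D}\le W(T)+2\sqrt D+3\delta\sqrt L.$$
By Lemma 11, this proves (a) and the bound $\operatorname{Cap}(T)\le W(T)+3\delta\sqrt L$.

Conversely, apply Proposition 13 with $Y=Z$ and $D=0$. Parts (i) and (ii) give $\operatorname{Cap}(T)\ge W(T)-3\delta\sqrt L$. Since $\delta$ is arbitrary, the theorem follows. ■

**Proof [Lemma 14]**

Rescale the values to $[0,1]$, and apply F4 to the subgraphs $S_f\subset[0,1]^{d+1}$. Intersect each set $R$ with this cube. Draw $N=\lceil C\eta^{-3}\rceil$ uniform points.

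Fix a $q$-tuple of indices. The probability that its set $R$ agrees with $S_f$ on the sample, while $\operatorname{Leb}(R\triangle S_f)>\eta^2$, is at most $(1-\eta^2)^{N-q}$. For large $C$, these probabilities sum to at most $1/2$. By F4, some tuple always agrees. Hence some fixed tuple of indices gives $\operatorname{Leb}(R\triangle S_f)\le\eta^2$ with probability at least $1/(2N^q)$.

Let $\omega$ consist of $q$ points and one further coordinate that selects a pattern of repeated indices. Let $g_\omega(x)$ be the length of the fiber over $x$ of the resulting set $R$. This family is subanalytic by F3, and
$$\|f-g_\omega\|_2^2\le\|f-g_\omega\|_1\le\operatorname{Leb}(R\triangle S_f).$$
So a set of $\omega$ of measure at least $1/(2q^qN^q)$ achieves accuracy $\eta$. Increasing $C$ completes the proof. ■

**Proof [Lemma 15]**

For $m=1$, put $I(f)=\sup_{0<s\le1}s\operatorname{Leb}\{f>s\}$. This is definable by F3, and
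$$I(f)\le\int f\le\int_0^1\min(1,I(f)/s)\,ds=\chi(I(f)),\qquad\chi(r)=r\log(e/r).$$
For general $m$, apply this operation to one variable at a time. The function $\chi$ is concave and increasing on $[0,1]$, so Jensen's inequality gives $I(f)\le\int f\le\chi^{\circ m}(I(f))$. Finally, $\chi(r)\ge r$ implies $\chi^{\circ m}(r)\le r\log^m(e/r)$. ■

**Proof [Theorem 7]**

Rescale the box to $[0,1]^d$. Put $L=\log M^2$, $W_M=W(\mathcal H_M)$ and $G(a)=\sup_{h\in\mathcal H_M}\langle h,a\rangle$. By F3, $\mathcal H_M$ is a $(V,L)$-class with $V$ fixed. By F1 and chaining, $0\le W_M\le C\sqrt L$.

Fix $\delta\in(0,1)$ and $w\in\mathbb R$, and put $Q=e^{\delta^2L}$. We construct a definable set $\mathcal M$ of values of $M$ such that, for large $M$,
$$W_M\ge(w+3\delta)\sqrt L\ \Longrightarrow\ M\in\mathcal M\ \Longrightarrow\ W_M\ge(w-6\delta)\sqrt L. \tag{S.8}$$

**1. A Cube of Shifts:** Apply Proposition 13 with $Y=Z$, using the subanalytic version of Lemma 12. Every value of $a$ satisfies $\|a\|\le C_V\sqrt L$ and $|a|\le B\sqrt L\,M\le M^2$. The functions $a/M^2$ belong to one subanalytic family, independent of $M$.

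Take $g_\omega$ from Lemma 14, and put $a_\omega=M^2g_\omega$. Since $P$ has bounded density, every value of $a$ satisfies
$$\operatorname{Leb}\{\omega:\|a_\omega-a\|\le1\}\ge M^{-c} \tag{S.9}$$
for a constant $c$. Define
$$\Omega=\{\omega:\|a_\omega\|\le C_V\sqrt L+1,\ G(a_\omega)\ge w\sqrt L\},\qquad k(\omega,\omega')=e^{\langle a_\omega,a_{\omega'}\rangle/2}.$$
By F3, both are definable jointly with $M$. The kernel $k$ is positive semidefinite. After increasing $c$, we have $M^{-c}\le k\le M^c$ on $\Omega\times\Omega$.

**2. Thresholding Rounds:** Use a tilde for the proxy of Lemma 15, rescaled for integrands bounded by $M^c$. A proxy never exceeds its integral. For large $M$, and thresholds $\tau$ bounded below by a fixed power of $1/M$, a proxy at most $\tau$ implies an integral at most $Q\tau$.

Put $\tau_j=M^cQ^{-j}$ and $\Omega_0=\Omega$, and define
$$U_j(\omega)=\int_{\Omega_j}k(\omega,\omega')\,d\omega',\qquad\Omega_{j+1}=\{\omega\in\Omega_j:\tilde U_j(\omega)\le\tau_j\},\qquad\lambda_j=\operatorname{Leb}(\Omega_j).$$
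Then $\Omega_1=\Omega$, and for $j\ge1$,
$$U_j\le Q^2\tau_j\ \text{ on }\Omega_j,\qquad U_j>\tau_j\ \text{ on }\Omega_j\setminus\Omega_{j+1}. \tag{S.10}$$
Since $k\ge M^{-c}$, the first inequality gives $\lambda_j\le M^cQ^2\tau_j$. So there is an integer $K$, independent of $M$, with $M^c\lambda_{K+1}\le1/2$ for large $M$.

Declare $M\in\mathcal M$ if $\tilde\lambda_j>\tau_jQ^{-6}$ for some $1\le j\le K$. The number of rounds is fixed, so $\mathcal M$ is definable.

**3. Membership Forces Large Width:** Suppose $j$ witnesses $M\in\mathcal M$, and draw $\omega$ uniformly from $\Omega_j$. By (S.10),
$$e^{\mathcal E(a_\omega)}\le Q^2\tau_j/\lambda_j\le Q^8.$$
Thus $\operatorname{Cap}(\mathcal H_M)\ge(w-2\sqrt8\,\delta)\sqrt L$. Theorem 3(b) gives the second implication of (S.8).

**4. Large Width Forces Membership:** Suppose $W_M\ge(w+3\delta)\sqrt L$. The shift from Step 1 satisfies
$$\mathbb EG(a)\ge W_M-\delta\sqrt L,\qquad G(a)\le C_V\sqrt L,\qquad e^{\mathcal E(a)}\le Q.$$
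So the event $G(a)\ge W_M-2\delta\sqrt L$ has probability at least $\delta/(C_V+2)$.

Condition on this event, and then draw $\omega$ uniformly from the set in (S.9). The resulting law $\varpi$ is supported on $\Omega$ and has density at most $M^c$. Conditioning multiplies $e^{\mathcal E(a)}$ by at most a constant, and the perturbation multiplies it by at most $e^{O(\sqrt L)}$. Hence $\iint k\,d\varpi\,d\varpi\le Q^2$ for large $M$.

Since $\varpi(\Omega_{K+1})\le1/2$, some $1\le j\le K$ has $\varpi(\Omega_j\setminus\Omega_{j+1})\ge1/(2K)$. By (S.10) and Cauchy–Schwarz for the kernel $k$,
$$\frac{\tau_j}{2K}\le\int U_j\,d\varpi\le\big(Q^2\cdot Q^2\tau_j\lambda_j\big)^{1/2}.$$
For large $M$ this gives $\lambda_j>\tau_jQ^{-5}$, and therefore $\tilde\lambda_j>\tau_jQ^{-6}$. This completes the proof of (S.8).

**5. Convergence:** By F3, $\mathcal M$ is either bounded above or contains all large $M$. So (S.8) shows that $\limsup W_M/\sqrt L>w+3\delta$ implies $\liminf W_M/\sqrt L\ge w-6\delta$. As $w$ and $\delta$ are arbitrary, $W_M/\sqrt L$ converges. Together with Theorem 3(b), this proves (3).

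**6. From White Noise to Data:** Apply F5(a) to $\{h^2:h\in\mathcal H_M\}$, with $\sigma=M$ and $F=M^2$. This gives
$$\sup_{h\in\mathcal H_M}\Big|\frac1n\sum_ih(x_i)^2-1\Big|=o_P(1).$$
By F1, $\mathcal H_M$ has a $1/n$-net of size $n^{O(1)}$. Apply F5(a) to the functions $(h-h')y$ with $\|h-h'\|\le1/n$, using the envelope $2M|y|$. It shows that restricting $\sup_hn^{-1/2}\sum_ih(x_i)y_i$ to the net changes it by
$$O_P\big(\sqrt{\log n}/n+M\log^2n/\sqrt n\big)=o_P(1).$$
By chaining, restricting $\sup_hZ(h)$ to the net also changes it by $o_P(1)$.

F5(b), with $B=CM$, shows that the Kolmogorov distance between the two maxima over the net tends to zero. Gaussian concentration gives $\sup_hZ(h)=W_M+O_P(1)$. Since $\mathcal H_M=-\mathcal H_M$, we conclude that $\sqrt{\Lambda_n(\mathcal H_M)}=W_M+o_P(\sqrt L)$. This proves (4). ■

**Proof [Proposition 9]**

Norms in this proof are Euclidean norms on the sample. With probability tending to one, every interval of length $\ell$ contains at most $C(n\ell+\log n)$ inputs. It contains $(1+o(1))n\ell/3$ inputs, uniformly, if $\ell\ge n^{-2/3}$. By F6, standardized label sums over intervals containing $j$ inputs are at most $\sqrt{2\log(n/j)}+O_P(1)$ in absolute value, uniformly.

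**1. The Case $\theta>\min_ix_i$:** Let $N_\theta\ge1$ count the inputs below $\theta$. The representation of uniform order statistics by exponential partial sums gives $\sup_\theta(1+n\theta)/N_\theta=O_P(1)$.

The first term of the feature has squared norm $N_\theta/\theta^2$. Its standardized sum is $O_P(\sqrt{\log\log n})$, by the law of the iterated logarithm. The other two terms have squared norm at most $C(1+n\theta)$, so their norm relative to the first is $O_P(\theta)$.

If $\theta\le1/\log n$, these two terms are negligible. If $\theta>1/\log n$, the singleton has relative norm $O_P(n^{-1/2})$, and the window has standardized sum $O_P(\sqrt{\log\log n})$. So this case contributes $o_P(\log n)$ to $\Lambda_n$.

**2. The Case $\theta\le\min_ix_i$:** The first term vanishes on the sample. Put $s=n\theta/3$. It ranges over $(0,E_n]$, where $E_n=n\min_ix_i/3$ converges in distribution to $E$. The window term has squared norm $s+o_P(1)$, uniformly.

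If $b$ is not an input, only the window remains, and the squared score is at most $(2+o_P(1))\log n$.

Suppose $b$ is an input. The singleton contributes at most $(\sqrt2+o_P(1))\sqrt{\log n}$. If $s<1/\log n$, the window is negligible. Otherwise it contains $n^{1/2+o(1)}$ inputs, so its standardized sum is at most $(1+o_P(1))\sqrt{\log n}$. The squared score is therefore at most
$$\Big(\frac{(\sqrt2+\sqrt s)^2}{1+s}+o_P(1)\Big)\log n.$$
This ratio equals $2$ at $s=0$, increases until $s=1/2$, and then decreases.

Finally, condition on the inputs and take $s=\min(E_n,1/2)$. Choose the best of the order $n$ singletons and the best of order $\sqrt n$ disjoint windows. These are maxima of independent Gaussian variables, and together they attain the bound. ■
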